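\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathsf{B}}
\newcommand{\Ob}{\mathsf{O}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\SI}{\mathsf{SI}}
\newcommand{\Out}{\mathsf{U}}
\newcommand{\non}{{\sim}}
\newcommand{\To}{\Rightarrow}
\newcommand{\body}{\mathit{body}}
\newcommand{\pass}{\mathit{pass}}
\newcommand{\app}{\mathit{app}}
\newcommand{\some}{\mathit{some}}
\newcommand{\beat}{\mathit{beat}}

\title{The Cost of Alternative Outcomes in Modal Defeasible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
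\maketitle

\begin{abstract}
Governatori, Olivieri, Scannapieco, Rotolo and Cristani derive an agent's desires, goals and intentions from chains of alternative outcomes, and state that all conclusions of a theory can be computed in linear time. We show that their algorithm is unsound, and we replace the theorem. Let $N$ be the size of a propositional theory, priorities included. Its conclusions can always be computed in time $O(N^{3/2})$, and in linear time if chains have bounded length. For theories without circular dependencies we obtain time $O(N^{1.41})$, and time $O(n^{\omega+\varepsilon})$ for $n$ rules and atoms, where $\omega$ is the exponent of matrix multiplication. If $\omega>2$, the exponent $\omega$ is optimal under the high-dimensional Orthogonal Vectors hypothesis. When a theory without circular dependencies is consistent and its premises mention no desires or goals, its beliefs, obligations, intentions and social intentions take linear time, whatever the chains and priorities.
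\end{abstract}

\section{Introduction and motivation}

This paper asks how much work an agent must do to find out what she wants and what she is committed to.

In the Belief--Desire--Intention tradition \cite{RG}, mental attitudes are separate primitives. Governatori et al.\ \cite{GOSRC} obtain the motivational ones from a single source. The agent has rules whose heads are \emph{chains} of acceptable outcomes, listed from best to worst. Her beliefs, the norms and a priority relation on rules then determine which outcomes are desires, goals, intentions and social intentions. The formalism extends Defeasible Logic \cite{ABGM01}.

The main theorem of \cite{GOSRC} says that their algorithm computes the set of all conclusions, called the \emph{extension}, soundly, completely and in linear time. This overlooks an effect of chains. Two rules may disagree about many outcomes, and a rule that is overruled on one of them may stand on another. Section~\ref{sec:intuition} gives a theory of three rules on which the algorithm returns an intention that the logic refutes. The complexity of the logic thus has to be established afresh, and we set three requirements.

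\paragraph{Desideratum 1: Agreement with the proof theory.}
The algorithm should be correct on every finite theory, including those in which circular rules leave some literals undecided.

\paragraph{Desideratum 2: Sharing work between outcomes.}
Examining each priority once for each outcome it concerns can take order $N^{3/2}$ steps on a theory of size $N$. We want to avoid this, even though the rules that compete for an outcome are known only after earlier outcomes have been settled.

\paragraph{Desideratum 3: An account of the remaining cost.}
Where linear time is not reached, we want to know which attitudes are responsible and what a faster algorithm would imply.

\medskip
We meet the first requirement in full. We meet the second for \emph{acyclic} theories, in which no conclusion depends on itself. In other theories we pay outcome by outcome only on the cycles. The resulting bounds are as follows, where $n$ bounds the numbers of rules and of atoms.

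\begin{center}
\begin{tabular}{p{4.3cm}p{3.3cm}l}
\toprule
Theories & Conclusions & Time\\
\midrule
all & all & $O(N^{3/2})$\\
chains of bounded length & all & $O(N)$\\
acyclic & all & $O(N^{1.41})$, $O(n^{\omega+\varepsilon})$\\
acyclic, consistent, no desires or goals in premises & all except desires and goals & $O(N)$\\
\bottomrule
\end{tabular}
\end{center}

As to the third requirement, we show that the desires of an acyclic theory can decide whether a graph has diameter at most two, and its goals whether the radius is at most two. With cycles, obligations can decide the diameter question as well. A correct linear-time algorithm for the whole logic would therefore resolve a long-standing problem on graphs.

\section{The intuition underneath the algorithms}\label{sec:intuition}

Bob is at work today, and he wants to be, because a deadline is near. He is also tired. He would like a day off and, failing that, an evening without cooking. The deadline matters more than his tiredness. Finally, he would like to cook for his guests.

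\begin{example}\label{ex:bob}
The only fact is $\mathit{work}$, the only priority is $t>s$, and the rules are
\[
t:\ \To_\Out \mathit{work},\qquad
s:\ \To_\Out \neg\mathit{work}\odot\neg\mathit{cook},\qquad
r:\ \To_\Out \mathit{cook}.
\]
\end{example}

\paragraph{Defeat is local to an outcome.}
The fact excludes the first choice of $s$, so $s$ moves on to $\neg\mathit{cook}$. There it meets $r$. Neither rule is stronger, and $t$ says nothing about cooking. The logic therefore refutes the intention to cook.

Algorithm~1 of \cite{GOSRC}, however, keeps one set $R_{\mathit{infd}}$ of rules that are weaker than some rule with an empty body. It accepts the first outcome of a rule with an empty body and no superior once all opposing rules are in that set. Here $s$ enters the set because of $t$, and $\mathit{cook}$ is accepted as an intention. The lemma that justifies this step in their appendix fails on the same example. A correct algorithm has to record \emph{where} a rule is defeated.

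\paragraph{Commitments use rules up.}
A rule moves past $q$ in search of an intention only if the agent believes the opposite of $q$. A consistent agent does not believe both $q$ and its opposite. So, when two groups of rules meet, at least one group goes no further. We can find all priorities between the groups by inspecting either one, and we choose the cheaper. In an acyclic theory the rules that stop can pay for this inspection, since each stops only once. Obligations and social intentions behave similarly.

\paragraph{Desires and goals do not.}
Every element of a chain is a candidate desire, and two rules that tie on a goal both move on. The same rules may thus meet again and again. Still, along its chain a rule is applicable up to some point and not afterwards, so its status changes at most twice. In an acyclic theory we also know beforehand in which order the outcomes will be settled. We can therefore collect status changes in batches and apply each batch to many future outcomes by matrix multiplication.

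\section{Logic}\label{sec:logic}

We restate the logic of \cite{GOSRC} in a form suited to computation.

\begin{definition}[Theory]
A \emph{literal} is an atom or a negated atom, and $\non q$ is the complement of $q$. The \emph{modes} are $\B$ (belief), $\Ob$ (obligation), $\D$ (desire), $\G$ (goal), $\I$ (intention) and $\SI$ (social intention). A \emph{modal literal} is $Xq$ or $\neg Xq$ with $X\ne\B$, and $\B q$ stands for $q$.

A \emph{theory} is a finite triple $(F,R,>)$. The \emph{facts} in $F$ are literals or modal literals, and the \emph{priorities} form a binary relation $>$ on $R$. Each $r\in R$ is a belief, obligation or outcome rule, written $A(r)\To_X C(r)$ with $X=\B,\Ob,\Out$ respectively. Its \emph{premises} $A(r)$ form a set of literals and modal literals. Its \emph{head} $C(r)=c_1\odot\dots\odot c_k$ is a nonempty chain of distinct literals, with $k=1$ for belief rules.

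We call a theory \emph{consistent} if $>$ has no cycle and $F$ contains no pair $Xq$, $X\non q$ with $X\in\{\B,\Ob\}$.
\end{definition}

We write $Y\rhd X$ when $Y$ prevails over $X$ in a conflict. The cases are $\B\rhd\I$, $\B\rhd\SI$ and $\Ob\rhd\SI$. A belief rule with at least one premise and no modal premise \emph{converts} to each mode in a fixed set of modes other than $\B$. Our results hold for every choice of that set.

A \emph{tag} is an expression $+\partial_Xq$ (proved) or $-\partial_Xq$ (refuted). A \emph{condition} is built from tags by conjunction and disjunction. The empty conjunction is $\top$ and the empty disjunction is $\bot$. A condition is evaluated in a set of tags by taking exactly the members of that set to be true. Its \emph{dual} $\varphi^*$, or strong negation, is obtained by exchanging $\wedge$ with $\vee$ and $+$ with $-$.

\begin{definition}[Applicability]
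Translate the premises $q$, $Yq$ and $\neg Yq$ as $+\partial_\B q$, $+\partial_Yq$ and $-\partial_Yq$. A rule $r$ is \emph{usable} for a mode $X$ in two cases.
\begin{enumerate}
\item It is a belief rule and $X=\B$, an obligation rule and $X=\Ob$, or an outcome rule and $X\in\{\D,\G,\I,\SI\}$. Then $\body_X(r)$ is the conjunction of its translated premises.
\item It converts to $X$. Then $\body_X(r)=\bigwedge_{a\in A(r)}+\partial_Xa$.
\end{enumerate}
Let $R_X[q]$ be the set of rules usable for $X$ with $q$ in the head. For $r\in R_X[c_i]$ with head $c_1\odot\dots\odot c_k$, put
\[
\app_X(r,c_i)=\body_X(r)\wedge\bigwedge_{j<i}\pass_X(c_j),
\]
where $\pass_\D(c)=\top$ and
\begin{align*}
\pass_\Ob(c)&=+\partial_\Ob c\wedge-\partial_\B c, &
\pass_\I(c)&=+\partial_\B\non c\wedge-\partial_\I c,\\
\pass_\G(c)&=-\partial_\G c, &
\pass_\SI(c)&=(+\partial_\B\non c\vee+\partial_\Ob\non c)\wedge-\partial_\SI c.
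\end{align*}
The rule is \emph{applicable} at $q$ when $\app_X(r,q)$ holds, and \emph{discarded} at $q$ when the dual holds.
\end{definition}

\begin{definition}[Provability]\label{def:proof}
For a literal $q$ and a rule $s\in R_X[\non q]$, put
\[
\some_X(q)=\bigvee_{r\in R_X[q]}\app_X(r,q),\qquad
\beat_X(s,q)=\bigvee_{t\in R_X[q],\ t>s}\app_X(t,q).
\]
Let
\[
\Phi_\D(q)=\bigvee_{r\in R_\D[q]}\bigl(\app_\D(r,q)\wedge\beat_\D(r,\non q)^*\bigr).
\]
For $X\neq\D$, let $\Phi_X(q)$ be the conjunction of $\some_X(q)$ and the clauses
\begin{equation}\label{eq:clause}
\app_Y(s,\non q)^*\ \vee\ \beat_Y(s,q)\ \vee\ \bigvee_{Z\rhd Y}\some_Z(q),
\end{equation}
one for each $Y$ with $Y=X$ or $Y\rhd X$ and each $s\in R_Y[\non q]$.

The condition of $+\partial_Xq$ is $\top$ if $Xq\in F$. Failing that, it is $\bot$ if $\neg Xq\in F$, or if $X\ne\D$ and $Y\non q\in F$ for some $Y$ with $Y=X$ or $Y\rhd X$. In all other cases it is $\Phi_X(q)$. The condition of $-\partial_Xq$ is the dual of that of $+\partial_Xq$.

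A \emph{proof} is a sequence of tags in which the condition of each holds in the set of its predecessors. The \emph{extension} $E$ is the set of provable tags over the atoms of the theory.
\end{definition}

Conditions are monotone. Hence a single proof lists all of $E$, and a tag is in $E$ exactly when its condition holds in $E$.

These are Definitions 5--14 of \cite{GOSRC}, with the wording resolved in two places as the surrounding text directs. First, no mode prevails over $\G$, and a rule moves past a candidate goal when that goal is refuted, as in their Section~2. Second, a priority is used between rules that serve the same mode, possibly through conversion, as in their table of attacks and counterattacks. Neither choice affects Example~\ref{ex:bob} or our lower bound for desires.

In that example, the fact gives $+\partial_\B\mathit{work}$ and $-\partial_\I\neg\mathit{work}$. So $\app_\I(s,\neg\mathit{cook})$ holds, while $\beat_\I(s,\mathit{cook})$ and $\some_\B(\mathit{cook})$ are empty disjunctions. The dual of (\ref{eq:clause}) then yields $-\partial_\I\mathit{cook}$.

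\begin{definition}[Dependency graph]
There is a vertex $(X,p)$ for each mode $X$ and atom $p$. The tags $\pm\partial_Xp$ and $\pm\partial_X\neg p$ \emph{belong} to it. An edge enters $(X,p)$ from each $(Y,p)$ with $Y\rhd X$, and from each vertex with a tag occurring in $\app_X(r,q)$ for some $q\in\{p,\neg p\}$ and $r\in R_X[q]$. A vertex is \emph{cyclic} if it lies on a directed cycle, loops included. A theory is \emph{acyclic} if no vertex is cyclic.
\end{definition}

Call $u$ an \emph{ancestor} of $v$ if a nonempty path leads from $u$ to $v$. The condition of a tag of $v$ mentions only tags of ancestors of $v$.

\begin{proposition}\label{prop:basic}
Let $q$ be a literal and $X$ a mode.
\begin{enumerate}
\item At most one of $+\partial_Xq$ and $-\partial_Xq$ is in $E$.
\item If the theory is acyclic, exactly one is.
\item Let the theory be consistent, $Y\in\{\B,\Ob\}$ and $+\partial_Yq\in E$. Then $-\partial_Y\non q\in E$. Unless $\SI\non q\in F$, also $-\partial_\SI\non q\in E$.
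\end{enumerate}
\end{proposition}

Parts 1 and 3 are versions of propositions in \cite{GOSRC}. The appendices contain proofs of these and of all later statements.

\section{Algorithmic results}

\subsection{Notation for the algorithms}

Our algorithms are deterministic and run on a RAM with words of logarithmic length. Atoms and rules are numbered consecutively, and $>$ is given as a list of $m$ pairs. As in \cite{GOSRC}, $S$ is the number of rules plus the number of occurrences of literals. Since $S$ leaves out the priorities, we take $N=S+m$ as the size of the input. A lower bound in terms of $N$ applies all the more to $S$.

Let $C_X^\circ(r)$ consist of the literals of $C(r)$ whose vertex in mode $X$ is cyclic, and let it be empty if $r$ is not usable for $X$. Put
\[
\Lambda=\sum_{t>s}\min(|C(t)|,|C(s)|),\qquad
\Lambda^\circ=\max_X\sum_{t>s}\min(|C_X^\circ(t)|,|C_X^\circ(s)|).
\]
Thus $\Lambda^\circ\le\Lambda$, and $\Lambda^\circ=0$ for acyclic theories.

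We write $\omega$ for the exponent of matrix multiplication in characteristic zero. For each $\varepsilon>0$, two $h\times h$ matrices with entries in $\{-1,0,1\}$ can be multiplied in time $O(h^{\omega+\varepsilon})$; see \cite{BCS}. It is known that $\omega<2.372$ \cite{ADV}, and a recent preprint gives $\omega\le9/4$ \cite{OAI}.

The \emph{network} of a theory has a gate for every tag, whose input is the condition of that tag. It also has a conjunction or disjunction gate for each condition named in Section~\ref{sec:logic}, for their subformulas, and for the duals of all these. Named conditions are shared, and $\app_X(r,c_{i+1})$ is built from $\app_X(r,c_i)$ and $\pass_X(c_i)$. Apart from the wires entering the gates $\beat$ and $\beat^*$, the network has size $O(S)$.

To \emph{wire} a vertex $(X,p)$ is to install the wires entering all $\beat_X(s,q)$ and $\beat_X(s,q)^*$ with $q\in\{p,\neg p\}$. At an unwired vertex these gates fire only when the algorithm says so. To \emph{propagate} is to fire the other gates for as long as possible: a conjunction when all its inputs have fired, and a disjunction or tag when one has. Each gate fires at most once. With one counter per gate, all propagation together takes time linear in the size of the network \cite{DG}.

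\subsection{Algorithms}

Algorithm~\ref{alg:ext} takes a set $K$ of vertices that contains the cyclic ones. It settles priorities by wires in $K$ and by counting elsewhere. Two counts are needed, because a rule may be neither applicable nor discarded.

\begin{algorithm}[ht]
\caption{\textsc{Extension}$(K)$}\label{alg:ext}
\begin{algorithmic}[1]
\State build the network, wire the vertices of $K$, and propagate
\For{each vertex $(X,p)\notin K$, ancestors first}
 \For{$q\in\{p,\neg p\}$ and $s\in R_X[\non q]$}
  \State $a(s,q)\gets|\{t\in R_X[q]: t>s,\ \app_X(t,q)\text{ has fired}\}|$
  \State $b(s,q)\gets|\{t\in R_X[q]: t>s,\ \app_X(t,q)^*\text{ has not fired}\}|$
  \State \textbf{if} $a(s,q)>0$ \textbf{then} fire $\beat_X(s,q)$
  \State \textbf{if} $b(s,q)=0$ \textbf{then} fire $\beat_X(s,q)^*$
 \EndFor
 \State propagate
\EndFor
\State \Return the tags that have fired
\end{algorithmic}
\end{algorithm}

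Algorithm~\ref{alg:count} supplies the counts. We run one copy for each mode $X$ and each of $a$ and $b$. Let $q_1,\dots,q_k$ be the literals for which that copy will be asked, in order. This list is known from the start. At request $j$, each $t\in R_X[q_j]$ has a bit $x_j(t)$. For $a$, the bit says that $\app_X(t,q_j)$ has fired. For $b$, it says that the dual has not. The copy keeps a bit $y(t)$ for each rule and a counter $c(s,j)$ for each $j$ and $s\in R_X[\non q_j]$, all initially zero. Only the nonzero entries of the vectors $\delta_j$ are stored.

\begin{algorithm}[ht]
\caption{\textsc{Count}$(j)$}\label{alg:count}
\begin{algorithmic}[1]
\State $\delta_j\gets0$
\For{$t\in R_X[q_j]$ with $x_j(t)\ne y(t)$}
 \State $\delta_j(t)\gets x_j(t)-y(t)$;\quad $y(t)\gets x_j(t)$
 \State add $\delta_j(t)$ to $c(s,j)$ for all $s\in R_X[\non q_j]$ with $t>s$\label{ln:direct}
\EndFor
\State $h\gets$ the largest power of two dividing $j$;\quad $\delta\gets\delta_{j-h+1}+\dots+\delta_j$
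\State for all $j<i\le\min(j+h,k)$ and $s\in R_X[\non q_i]$, add $\sum_{t\in R_X[q_i],\,t>s}\delta(t)$ to $c(s,i)$\label{ln:batch}
\State \Return $c(\cdot,j)$
\end{algorithmic}
\end{algorithm}

The additions in line~\ref{ln:batch} are done together, by matrix multiplication.

Algorithm~\ref{alg:commit} is meant for consistent acyclic theories and uses no matrices. Let $\deg r$ be the number of priorities involving $r$. The \emph{volume} of a set of rules is the sum of their degrees.

\begin{algorithm}[ht]
\caption{\textsc{Commitments}}\label{alg:commit}
\begin{algorithmic}[1]
\For{each vertex $(X,p)$ with $X\in\{\B,\Ob,\I,\SI\}$, ancestors first}
 \State $P,Q\gets$ the sets of rules applicable for $X$ at $p$ and at $\neg p$
 \If{$X=\SI$ and each of $p,\neg p$ is proved in mode $\B$ or $\Ob$}\label{ln:skip}
  \State for $q\in\{p,\neg p\}$, record $+\partial_\SI q$ if $\SI q\in F$, and $-\partial_\SI q$ otherwise
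 \Else
  \State scan the priorities involving whichever of $P,Q$ has smaller volume\label{ln:scan}
  \State store which members of each set have a superior in the other
  \State evaluate and record the tags of $(X,p)$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computational results}

\begin{theorem}\label{thm:correct}
For every theory and every $K$ containing the cyclic vertices, Algorithm~\ref{alg:ext} returns the extension.
\end{theorem}

\begin{theorem}\label{thm:general}
The extension of every theory can be computed in time $O(N+\Lambda)$, where $\Lambda\le2S\sqrt m=O(N^{3/2})$. The time is $O(N)$ if chains have bounded length. It is also $O(N)$ if each priority can be assigned to one of its two rules so that every rule receives a bounded number.
\end{theorem}

\begin{theorem}\label{thm:fast}
For every $\varepsilon>0$, the extension of a theory with at most $n$ rules and $n$ atoms can be computed within either of the bounds
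\[
O\bigl(N^{2\omega/(\omega+1)+\varepsilon}+\Lambda^\circ\bigr)
\qquad\text{and}\qquad
O\bigl(n^{\omega+\varepsilon}+\Lambda^\circ\bigr).
\]
In particular, acyclic theories take time $O(N^{1.41})$ and time $O(n^{\omega+\varepsilon})$.
\end{theorem}

With $\omega\le9/4$, the first exponent is at most $18/13+\varepsilon$. The term $\Lambda^\circ$ can also be dropped whenever the sets $C_X^\circ(r)$ have bounded size.

\begin{theorem}\label{thm:linear}
Let a theory be consistent and acyclic, with no premise of mode $\D$ or $\G$. Algorithm~\ref{alg:commit} computes all its tags of modes $\B$, $\Ob$, $\I$ and $\SI$ in time $O(N)$.
\end{theorem}

For the lower bounds, let $H$ be a tripartite graph with parts $U$, $V$ and $W=\{1,\dots,k\}$, and let $|H|$ count its vertices and edges. An edge between $V$ and $W$ is \emph{covered} if its ends have a common neighbour in $U$. A vertex $w\in W$ is \emph{good} if all its edges to $V$ are covered.

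\begin{theorem}\label{thm:hard}
In time $O(|H|)$ one can construct consistent theories $T_H$ and $T'_H$, each with $O(|U|+|V|+|W|)$ rules and atoms and with an atom $q_w$ for every $w\in W$, such that the following hold.
\begin{enumerate}
\item $T_H$ is acyclic and has no facts and no premises. It proves $+\partial_\D\neg q_w$ if and only if $w$ is not good.
\item $T_H$ proves some goal if and only if some $w$ is good.
\item $T'_H$ has only belief and obligation rules, and no premise of mode $\D$ or $\G$. It proves $+\partial_\Ob q_k$ if and only if every $w$ is good.
\end{enumerate}
\end{theorem}

The \emph{high-dimensional Orthogonal Vectors hypothesis} \cite{DK} concerns two lists of $n$ Boolean vectors of dimension $O(n)$. It says that for no $\varepsilon>0$ can one decide in time $O(n^{\omega-\varepsilon})$ whether a vector of the first list is orthogonal to a vector of the second.

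\begin{corollary}\label{cor:hard}
Consider computing the desires of consistent acyclic theories, or the obligations of consistent theories with no premise of mode $\D$ or $\G$.
\begin{enumerate}
\item An $O(N)$ algorithm for either task would decide in time $O(n^2)$ whether an $n$-vertex graph has diameter at most two. It would also decide in linear time whether every edge of a graph lies in a triangle.
\item If $\omega>2$ and the hypothesis holds, neither task can be done in time $O(n^{\omega-\varepsilon})$ or $O(N^{\omega/2-\varepsilon})$, for any $\varepsilon>0$.
\end{enumerate}
Moreover, an $O(N)$ algorithm for the goals of consistent acyclic theories would decide in time $O(n^2)$ whether an $n$-vertex graph has radius at most two.
\end{corollary}

Extending Theorem~\ref{thm:linear} to desires, to goals, or to cyclic theories would thus give, in each case, a graph algorithm faster than any we know of.

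\section{Summary and related work}

We have given a sound and complete algorithm for the logic of \cite{GOSRC}, to our knowledge the first. The linear bound stated there holds in the cases identified by Theorems~\ref{thm:general} and~\ref{thm:linear}, once priorities are counted in the input. In general it is incompatible with the assumptions of Corollary~\ref{cor:hard}(2). Under those assumptions, the exponent of the acyclic problem in the number of rules and atoms is exactly $\omega$.

Some questions remain. Our lower bounds are conditional, and the one for goals rests on the radius problem alone. In terms of $N$, the acyclic case leaves a gap between the exponents $\omega/2$ and $2\omega/(\omega+1)$. For unrestricted cyclic theories we do not go below $N^{3/2}$, since Algorithm~\ref{alg:count} needs the order of its requests in advance.

Maher \cite{Maher} proved that propositional Defeasible Logic has linear complexity. There each rule has a single conclusion, so each priority concerns at most one conflict. Chains were introduced for reparative obligations by Governatori and Rotolo \cite{GR}. A linear bound is also stated for a logic with chains of obligations and permissions in \cite{GORS}. Its proof conditions differ from those studied here, and we make no claim about it.

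Our network is in the spirit of the translations of Defeasible Logic into logic programs \cite{ABGM06}, and is evaluated by the method of Dowling and Gallier \cite{DG}. Scanning the smaller of two sides is a device familiar from Chiba and Nishizeki \cite{CN}. The matrix step is the method of Alon, Yuster and Zwick \cite{AYZ}. Grouping by powers of two is the classical way of making an off-line product on-line, as in Fischer and Stockmeyer \cite{FS}. What we add are the two properties of chains that make these tools effective: a rule changes status at most twice, and in a conflict between commitments one side stops.

Whether diameter two can be recognised in truly subcubic time without matrix multiplication was asked by Aingworth et al.\ \cite{ACIM}; see \cite{NTV} for a recent discussion. By Theorem~\ref{thm:hard}, lowering the exponent $3/2$ of Theorem~\ref{thm:general} without matrix multiplication would answer their question. The contrast between desires and goals mirrors the one between Orthogonal Vectors and Hitting Set, which Abboud, Vassilevska Williams and Wang \cite{AVW} relate to diameter and radius.

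\begin{thebibliography}{99}
\bibitem{AVW} A.~Abboud, V.~Vassilevska Williams and J.~Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. \emph{SODA}, 2016.
\bibitem{ACIM} D.~Aingworth, C.~Chekuri, P.~Indyk and R.~Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). \emph{SIAM J. Comput.} 28, 1999.
\bibitem{ADV} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou. More asymmetry yields faster matrix multiplication. \emph{SODA}, 2025.
\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Finding and counting given length cycles. \emph{Algorithmica} 17, 1997.
\bibitem{ABGM01} G.~Antoniou, D.~Billington, G.~Governatori and M.~J. Maher. Representation results for defeasible logic. \emph{ACM Trans. Comput. Logic} 2, 2001.
\bibitem{ABGM06} G.~Antoniou, D.~Billington, G.~Governatori and M.~J. Maher. Embedding defeasible logic into logic programming. \emph{Theory Pract. Log. Program.} 6, 2006.
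\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{CN} N.~Chiba and T.~Nishizeki. Arboricity and subgraph listing algorithms. \emph{SIAM J. Comput.} 14, 1985.
\bibitem{DK} M.~Dalirrooyfard and J.~Kaufmann. Approximation algorithms for min-distance problems in DAGs. \emph{ICALP}, 2021. Corrected version: arXiv:2106.02120.
\bibitem{DG} W.~F. Dowling and J.~H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. \emph{J. Log. Program.} 1, 1984.
\bibitem{FS} M.~J. Fischer and L.~J. Stockmeyer. Fast on-line integer multiplication. \emph{J. Comput. Syst. Sci.} 9, 1974.
\bibitem{GORS} G.~Governatori, F.~Olivieri, A.~Rotolo and S.~Scannapieco. Computing strong and weak permissions in defeasible logic. \emph{J. Philos. Logic} 42, 2013.
\bibitem{GOSRC} G.~Governatori, F.~Olivieri, S.~Scannapieco, A.~Rotolo and M.~Cristani. The rationale behind the concept of goal. \emph{Theory Pract. Log. Program.} 16, 2016. arXiv:1512.04021.
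\bibitem{GR} G.~Governatori and A.~Rotolo. Logic of violations: a Gentzen system for reasoning with contrary-to-duty obligations. \emph{Australas. J. Log.} 4, 2006.
\bibitem{Maher} M.~J. Maher. Propositional defeasible logic has linear complexity. \emph{Theory Pract. Log. Program.} 1, 2001.
\bibitem{NTV} J.~Nogler, A.~Totschnig and V.~Vassilevska Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133, 2026.
\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{RG} A.~S. Rao and M.~P. Georgeff. Modeling rational agents within a BDI-architecture. \emph{KR}, 1991.
\bibitem{Tarjan} R.~E. Tarjan. Depth-first search and linear graph algorithms. \emph{SIAM J. Comput.} 1, 1972.
\end{thebibliography}

\appendix

\section{Proof of the proposition in Section~\ref{sec:logic}}

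\begin{proof}[Proof of Proposition~\ref{prop:basic}]
\emph{Part 1.} If a set contains no two opposite tags, structural induction shows that no condition holds in it together with its dual. Suppose a proof contains opposite tags, and consider the first step that completes such a pair. The conditions of both tags hold in the set of earlier tags, and they are dual. This is a contradiction.

\emph{Part 2.} If $E$ contains each tag of $\varphi$ or its opposite, structural induction shows that $\varphi$ or $\varphi^*$ holds in $E$. Apply this to the vertices in topological order.

\emph{Part 3.} Suppose first that $Yq\in F$. Then $Y\non q\notin F$, so the condition of $+\partial_Y\non q$ is $\bot$. So is that of $+\partial_\SI\non q$, unless $\SI\non q\in F$. The duals are $\top$.

Otherwise $\Phi_Y(q)$ holds in $E$ and $Y\non q\notin F$. Among the rules applicable for $Y$ at $q$, choose $r$ maximal in the transitive closure of $>$. Let $s\in R_Y[\non q]$ with $s>r$. By maximality, $\beat_Y(s,q)$ fails. No mode prevails over $Y$, so clause (\ref{eq:clause}) makes $s$ discarded at $\non q$. Hence
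\[
\app_Y(r,q)\wedge\beat_Y(r,\non q)^*
\]
holds. This is the dual of the clause for $Y$ and $r$ in both $\Phi_Y(\non q)$ and $\Phi_\SI(\non q)$, so the duals of both hold. Finally, when $X\non q\notin F$, the condition of $-\partial_X\non q$ is either $\top$ or $\Phi_X(\non q)^*$.
\end{proof}

\section{Correctness and complexity of the algorithms}

\begin{lemma}\label{lem:order}
In time $O(N)$ one can find the cyclic vertices and list the others with ancestors first.
\end{lemma}

\begin{proof}
Keep the edges $(Y,p)\to(X,p)$ for $Y\rhd X$, and replace the others as follows. For each rule $r$ usable for $X$, add a vertex $(X,r,i)$ for each position $i$ of its head. Join the vertices of the tags in $\body_X(r)$ to $(X,r,1)$. Join $(X,r,i)$ to the vertex of $c_i$ in mode $X$. If position $i+1$ exists, join $(X,r,i)$ and the vertices of the tags in $\pass_X(c_i)$ to $(X,r,i+1)$.

The new graph has size $O(N)$ and no loops, and it has the same ancestor relation on the original vertices. Compute its strongly connected components in topological order \cite{Tarjan}. An original vertex is cyclic exactly when its component is not a singleton.
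\end{proof}

\begin{lemma}\label{lem:wire}
Wiring all vertices takes time $O(N+\Lambda)$. Wiring the cyclic ones takes time $O(N+\Lambda^\circ)$.
\end{lemma}

\begin{proof}
Fix a mode. For each usable rule, list the head literals whose vertices are to be wired. For each priority $t>s$ we must find all $q$ such that $q$ is on the list of $t$ and $\non q$ is on that of $s$. Each such $q$ gives two wires.

Assign the priority to a rule with the longer of the two lists. For each rule in turn, enter its list into an array indexed by literals, with pointers to the gates. For each priority assigned to it, scan the other list and look up the complements. Then erase the entries. Entering and erasing cost $O(S)$ in total, and a priority costs $O(1)$ plus a constant times the length of its shorter list.
\end{proof}

Call a state of Algorithm~\ref{alg:ext} \emph{sound} if every fired gate is true in $E$. Call an unwired vertex \emph{settled} if all its gates $\beat$ and $\beat^*$ that are true in $E$ have fired.

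\begin{lemma}\label{lem:closed}
Let $A$ be a set of vertices closed under ancestors. Consider a sound state in which propagation is complete and every unwired vertex of $A$ is settled. Then every tag of $E$ that belongs to a vertex of $A$ has fired.
\end{lemma}

\begin{proof}
Take a proof listing $E$, and suppose that $\tau$ is its first unfired tag belonging to a vertex of $A$. The condition of $\tau$ mentions only tags of $A$ and holds in the set of earlier tags. It therefore holds in the set $E'$ of fired tags, and $E'\subseteq E$ by soundness.

We show by structural induction that every gate within this condition that is true in $E'$ has fired. For tags this is the definition of $E'$. For gates governed by propagation, it follows from the induction hypothesis, because propagation is complete. Any other gate is a $\beat$ or $\beat^*$ gate of an unwired vertex. That vertex is the vertex $(X,p)$ of $\tau$, or $(Y,p)$ with $Y\rhd X$, so it is in $A$ and is settled. The gate is true in $E$ by monotonicity, and hence has fired.

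Thus the condition of $\tau$ has fired, and so has $\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Propagation preserves soundness, since a tag whose condition holds in $E$ is in $E$. We show by induction that before each iteration the state is sound and all previously visited vertices are settled.

Let $v=(X,p)$ be the next vertex. It is not cyclic, so all its unwired ancestors have been visited. Apply Lemma~\ref{lem:closed} to the set of its ancestors. The conditions $\app_X(t,q)$ for $q\in\{p,\neg p\}$ mention only tags of ancestors and contain no $\beat$ gates. Hence
\begin{equation}\label{eq:final}
\text{each of $\app_X(t,q)$ and $\app_X(t,q)^*$ has fired exactly if it is true in $E$.}
\end{equation}
So $a(s,q)>0$ exactly when $\beat_X(s,q)$ is true in $E$, and $b(s,q)=0$ exactly when its dual is. The iteration therefore preserves soundness and settles $v$.

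At the end, apply Lemma~\ref{lem:closed} to the set of all vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $K$ contain all vertices. The loop is then empty, and Lemma~\ref{lem:wire} gives time $O(N+\Lambda)$.

If chains have length at most $\ell$, then $\Lambda\le\ell m$. If the priorities are assigned so that each rule receives at most $\kappa$, bound each term of $\Lambda$ by the head length of the receiving rule. This gives $\Lambda\le\kappa S$.

One can always achieve $\kappa\le2\sqrt m$. Give each priority to one of its rules of degree at most $\sqrt m$, if there is one. The remaining priorities join rules of larger degree, of which there are at most $2\sqrt m$. Give each of those to its superior rule.
\end{proof}

\begin{lemma}\label{lem:count}
When used in Algorithm~\ref{alg:ext}, Algorithm~\ref{alg:count} returns the required counts. In each copy, every rule $t$ has $\delta_j(t)\neq0$ for at most two indices $j$.
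\end{lemma}

\begin{proof}
For $t\in R_X[q_i]$ we have $x_i(t)=\sum_{i'\le i}\delta_{i'}(t)$. So the count required at request $i$ is
\[
\sum_{i'\le i}\ \sum_{t\in R_X[q_i],\ t>s}\delta_{i'}(t).
\]
Line~\ref{ln:direct} supplies the term $i'=i$. The intervals $(j-h,j+h]$, with $h$ the largest power of two dividing $j$, are exactly the dyadic intervals of positive integers of length at least two. For $i'<i$, exactly one of them has $i'$ in its left half and $i$ in its right half. So line~\ref{ln:batch} supplies each other term exactly once, before request $i$.

For the second claim, it suffices to show that $x_j(t)$ does not increase as $j$ runs through the requests with $t\in R_X[q_j]$. In mode $\B$ there is at most one such request. In mode $\D$ all conditions $\app_\D(t,\cdot)$ are equivalent, as are their duals, so the bit is constant by (\ref{eq:final}).

In any other mode $X$, let $c$ precede $c'$ in $C(t)$, and let both be requested. The condition $\pass_X(c)$ contains a tag of mode $X$ on $c$, so an edge leads from the vertex of $c$ to that of $c'$. These vertices are not cyclic. Hence they are distinct and $c$ is requested first. Now $\app_X(t,c')$ implies $\app_X(t,c)$, and $\app_X(t,c)^*$ implies $\app_X(t,c')^*$. By (\ref{eq:final}), neither kind of bit increases.
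\end{proof}

The next lemma is the method of \cite{AYZ}, with signs.

\begin{lemma}\label{lem:ayz}
Let a tripartite graph on $U,V,W$ be given by a list of $M$ edges, and let $\delta:U\to\{-1,0,1\}$. In time $O(M^{2\omega/(\omega+1)+\varepsilon})$ one can compute, for every edge between $V$ and $W$, the sum of $\delta$ over the common neighbours of its ends.
\end{lemma}

\begin{proof}
Call a vertex light if its degree is at most $\Delta=M^{(\omega-1)/(\omega+1)}$. There are $O(M\Delta)$ pairs of edges meeting at a light vertex. Test each by binary search for a closing edge, and account for each triangle at its first light vertex in a fixed order. At most $2M/\Delta$ vertices are not light. Their triangles are accounted for by one product: the $V\times U$ adjacency matrix, with columns scaled by $\delta$, times the $U\times W$ adjacency matrix. The total time is $O(M\Delta\log M+(M/\Delta)^{\omega+\varepsilon})$.
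\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $K$ be the set of cyclic vertices. By Lemmas~\ref{lem:order} and~\ref{lem:wire}, everything except counting takes time $O(N+\Lambda^\circ)$. There are twelve copies of Algorithm~\ref{alg:count}; consider one. Scanning $R_X[q_j]$ and marking $R_X[\non q_j]$ cost $O(S)$ over all $j$. We execute line~\ref{ln:direct} by scanning the inferiors of $t$. By Lemma~\ref{lem:count}, this costs $O(N)$ in total.

It remains to bound the batches. Fix one of the $O(\log N)$ values of $h$. The intervals $(j-h,j+h]$ for this value are disjoint. Let $U_j$ be the set of rules with a nonzero entry in one of $\delta_{j-h+1},\dots,\delta_j$. By Lemma~\ref{lem:count}, each rule lies in at most two of these sets.

\emph{First bound.} Line~\ref{ln:batch} is an instance of Lemma~\ref{lem:ayz}. The parts are $U_j$, a copy of $R$, and the indices $i\le k$ in $(j,j+h]$. Join $t\in U_j$ to $s$ if $t>s$, join $t\in U_j$ to $i$ if $t\in R_X[q_i]$, and join $s$ to $i$ if $s\in R_X[\non q_i]$.

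For our fixed $h$, these instances have at most $2m+2S$ edges altogether. Their edge lists are built in time $O(N)$ by scanning the inferiors of the rules in $U_j$ and the sets $R_X[q_i]$ and $R_X[\non q_i]$. Since $\sum_jM_j^\gamma\le(\sum_jM_j)^\gamma$ for $\gamma\ge1$, they cost $O(N^{2\omega/(\omega+1)+\varepsilon})$ together.

\emph{Second bound.} Here $N=O(n^2)$ and $h\le k\le2n$. Line~\ref{ln:batch} reads entries of the product of an $n\times|U_j|$ matrix and a $|U_j|\times h$ matrix. This takes $\lceil n/h\rceil\,\lceil|U_j|/h\rceil$ products of $h\times h$ blocks. There are at most $2n/h$ indices $j$ for our value of $h$, and $\sum_j|U_j|\le2n$. The cost is therefore
\[
O\bigl((n/h)^2h^{\omega+\varepsilon}\bigr)=O(n^{\omega+\varepsilon}).
\]

In both cases, the logarithmic factor from summing over $h$ is absorbed by starting with a smaller $\varepsilon$. Finally, $\omega<2.372$ gives $2\omega/(\omega+1)<1.407$.
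\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
No premise has mode $\D$ or $\G$, so the vertices of the other four modes are closed under ancestors. Order them by Lemma~\ref{lem:order}. By Proposition~\ref{prop:basic}, exactly one of each condition and its dual holds in $E$.

\emph{Correctness.} Suppose the tags of the ancestors of $(X,p)$ are known. Applicability at the first element of a head is read from the premises. At a later element it follows in constant time from the stored applicability and the $\pass$ condition at the preceding element, whose vertex is an ancestor. This gives $P$ and $Q$.

If the test in line~\ref{ln:skip} succeeds, the recorded tags are correct by Proposition~\ref{prop:basic}(3). Otherwise consider a clause (\ref{eq:clause}). It is true if $s$ is discarded. If $s$ is applicable, the value of $\beat_Y(s,q)$ was stored at $(Y,p)$, because every priority between the two applicable sets involves the scanned one. Here $(Y,p)$ is the current vertex or an ancestor of mode $\B$ or $\Ob$, and scans are never skipped in those modes. The values $\some_Z(q)$ are known as well. So the tags are evaluated correctly.

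\emph{Time.} With $P$ and $Q$ marked in an array, each scanned priority takes constant time. All work outside the scans is $O(N)$. We claim that whenever line~\ref{ln:scan} is reached, one of $P,Q$ consists of rules that are applicable for $X$ at no later element of their heads.

In mode $\B$ there are no later elements. In the other modes it suffices to show that $\pass_X(p)$ and $\pass_X(\neg p)$ do not both hold. For $X=\Ob$ they would give $+\partial_\Ob p$ and $+\partial_\Ob\neg p$. For $X=\I$ they would give $+\partial_\B\neg p$ and $+\partial_\B p$. Both contradict parts 1 and 3 of Proposition~\ref{prop:basic}. For $X=\SI$ they would make the test in line~\ref{ln:skip} succeed. This proves the claim.

The length of the scan is at most the volume of the set given by the claim. Charge $\deg r$ to each rule $r$ of that set. In each mode a rule has at most one last applicable element, so it is charged at most once. All scans together have length at most $4\sum_r\deg r\le8m$.
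\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For $u\in U\cup V$, let $W(u)$ be its set of neighbours in $W$. Delete the vertices for which this set is empty. This does not change which vertices are good. In both theories the priorities are $t_u>s_v$ for the edges $uv$ with $u\in U$ and $v\in V$, so $>$ has no cycle.

The rules of $T_H$, for $u\in U$, $v\in V$ and $w\in W$, are
\[
t_u:\ \To_\Out\bigodot_{w\in W(u)}q_w,\qquad
s_v:\ \To_\Out\bigodot_{w\in W(v)}\neg q_w,\qquad
z_w:\ \To_\Out q_w,
\]
with all chains in increasing order of $w$. Every edge of the dependency graph either increases the index of the atom, or keeps the atom and leads from mode $\B$ or $\Ob$ to mode $\I$ or $\SI$. So $T_H$ is acyclic.

\emph{Part 1.} Every rule is applicable for $\D$ throughout its head. Hence $\beat_\D(s_v,q_w)^*$ holds exactly when no superior of $s_v$ has $q_w$ in its head, that is, when $vw$ is not covered. Thus $\Phi_\D(\neg q_w)$ holds exactly when $w$ is not good.

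\emph{Part 2.} The rule $z_w$ is applicable and has no superior, so $-\partial_\G\neg q_w\in E$ for every $w$. Each $s_v$ is therefore applicable for $\G$ throughout its head.

Suppose that $-\partial_\G q_j\in E$ for all $j<w$. Then $z_w$ and all $t_u$ with $w\in W(u)$ are applicable at $q_w$. So $+\partial_\G q_w\in E$ if $w$ is good, and $-\partial_\G q_w\in E$ otherwise. By induction, the first good vertex yields a goal, and there is no goal if no vertex is good.

\emph{Part 3.} The theory $T'_H$ has further atoms $x,q_0,g_1,\dots,g_k$ and the single fact $\Ob q_0$. Its belief rules are $x\To_\B x$ and $\neg\Ob q_{w-1}\To_\B g_w$ for $w\in W$. Its obligation rules are
\[
t_u:\ \To_\Ob\bigodot_{w\in W(u)}(g_w\odot q_w),\qquad
s_v:\ x\To_\Ob\bigodot_{w\in W(v)}\neg q_w,\qquad
z_w:\ \To_\Ob g_w\odot q_w.
\]
The chain of $t_u$ is in increasing order of $w$, and that of $s_v$ is in \emph{decreasing} order.

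The following facts are immediate from Definition~\ref{def:proof}. Neither $+\partial_\B x$ nor $-\partial_\B x$ is provable. Both $q_w$ and $\neg q_w$ are refuted as beliefs. The tag $+\partial_\Ob g_w$ is provable through $z_w$. The condition of $-\partial_\B g_w$ amounts to $+\partial_\Ob q_{w-1}$. The only rule that can convert concerns $x$ alone.

Suppose that all vertices are good and that $+\partial_\Ob q_j\in E$ for $0\le j<w$. Then $-\partial_\B g_j\in E$ for $j\le w$. So $z_w$ and all $t_u$ with $w\in W(u)$ are applicable at $q_w$, and each opposing $s_v$ has a superior among them. Hence $+\partial_\Ob q_w\in E$, and induction gives $+\partial_\Ob q_k\in E$.

Conversely, let the edge $vw$ be uncovered. Put
\[
\Theta=\{+\partial_\Ob q_j: j\ge w\}\cup\{-\partial_\Ob\neg q_j: j>w,\ j\text{ has a neighbour in }V\}.
\]
Suppose that some proof contains a tag of $\Theta$, and let $\tau$ be the first. Two things are true of the tags before $\tau$.
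\begin{enumerate}
\item[(i)] No rule is applicable for $\Ob$ at $q_j$ with $j>w$. This would need $-\partial_\B g_j$, and hence $+\partial_\Ob q_{j-1}$, which is in $\Theta$.
\item[(ii)] No $s_{v'}$ is discarded at $\neg q_j$ with $j\ge w$. This would need $-\partial_\B x$, or one of $+\partial_\B\neg q_i$ and $-\partial_\Ob\neg q_i$ for some $i>j$ in $W(v')$. The first two are unprovable and the third is in $\Theta$.
\end{enumerate}
By (i), $\tau$ is not $+\partial_\Ob q_j$ with $j>w$. It is not $+\partial_\Ob q_w$, because $s_v$ is not discarded and has no superior with $q_w$ in its head. Finally, $-\partial_\Ob\neg q_j$ needs all rules for $\neg q_j$ to be discarded, or some rule to be applicable at $q_j$. For the tags in $\Theta$ there is at least one rule for $\neg q_j$, so (ii) and (i) exclude both cases. Thus no tag of $\Theta$ is provable, and in particular $+\partial_\Ob q_k\notin E$.
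\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Given a graph on $n$ vertices, let $U,V,W$ be copies of its vertex set. Join all of $V$ to all of $W$. Join $u\in U$ to the copies in $V$ and $W$ of $u$ and of its neighbours. Then $|H|=O(n^2)$, and $w$ is good exactly when every vertex is within distance two of it. The diameter is at most two exactly when every $w$ is good, and the radius is at most two exactly when some $w$ is. Theorem~\ref{thm:hard} gives the claims on diameter and radius.

If instead we join vertices in different copies exactly when they are adjacent in the graph, then $|H|$ is linear in the size of the graph. Every $w$ is good exactly when every edge lies in a triangle.

Finally, given two lists of $n$ vectors of dimension $O(n)$, let $V$ and $W$ be the lists and $U$ the coordinates. Join all of $V$ to all of $W$, and join each vector to the coordinates at which it is $1$. There is an orthogonal pair exactly when some $w$ is not good. Both theories have $O(n)$ rules and atoms, have size $N=O(n^2)$, and are built in time $O(n^2)$. Either running time in part 2 would therefore decide orthogonality in time $O(n^2+n^{\omega-\varepsilon})$. For $\omega>2$ this contradicts the hypothesis.
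\end{proof}

\end{document}
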